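# Energy-Efficient Downlink Scheduling with Task-Dependent Energy Functions and Arbitrary Order Constraints in Optimal Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Mao and Cassandras showed how to identify the critical tasks of a minimum-energy schedule for $N$ packets with individual arrival times, deadlines and convex energy functions. Their result assumes first-come-first-served (FCFS) transmission and unlimited power, and their algorithm solves $O(N^2)$ nonlinear systems with up to $N$ unknowns each. We allow individual power limits and any acyclic set of $M$ order constraints, with preemption between unordered packets. For this larger problem we give an exact randomized algorithm that solves $O(N)$ nonlinear systems and does $O(M+N\log N)$ work in expectation. The best published bound we know for arbitrary windows and task-dependent energy functions is quadratic. We also prove that, with the same access to the energy functions, finding just the first critical task of an FCFS instance requires $\Omega(N\log N)$ work.

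**Index Terms:** energy efficiency, real-time scheduling, wireless networks, submodular optimization, parametric search.

## I. Introduction

A wireless transmitter saves energy by sending a packet more slowly, and deadlines limit how slowly it can send. On a downlink the receivers have different channels, so each packet has its own trade-off between energy and time.

Uysal-Biyikoglu et al. [1] studied this trade-off under a common deadline, and El Gamal et al. [2] gave the iterative MoveRight algorithm for packet-dependent energy functions. Individual deadlines with a common energy function were treated in [3], [4]. Miao, Mao and Cassandras [5] combined the two features under FCFS service. Their main theorem identifies the first *critical task*, the first task of a busy period after which the marginal energy changes. Applying it repeatedly gives their algorithm GCTDA. The FCFS problem is also a resource allocation problem with nested bounds, which Vidal et al. [6] reduced to box-constrained allocation problems of total size $O(N\log N)$.

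When an urgent packet may overtake an earlier one, the constraints are no longer nested. For a common energy function this is the speed scaling problem of Yao, Demers and Shenker [7], solved in $O(N^2)$ time by Li, Yao and Yuan [8] and studied for packets in [9]. Shioura et al. [10] obtained $O(N^2)$ for task-dependent functions.

The closest results are [5], [6] and [10]. We improve the quadratic bound of [10] to expected $O(N\log N)$, for a problem that contains those of [5] with and without power limits. Arbitrary energy functions cause two difficulties. A group of tasks cannot be replaced by one aggregate task, and the difference between the time demands of two groups can change sign arbitrarily often. We therefore compare only *nested* sets of time slots. The key step is to organize these comparisons so that $O(\log N)$ rounds of linear work settle them, for many marginal energies at once.

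Several tools are borrowed. Splitting an instance at a marginal value goes back to Fujishige [11] and Groenevelt [12], and our linear-time test follows [8]. We use Megiddo's parametric search [13] with Cole's weights [14] and random pivots (see [15]). Summarizing blocks of a line and merging the summaries appears, for other problems, in [16], [17].

Section II formulates the problem, Section III develops the algorithm, Section IV gives the lower bound, and Section V concludes. Proofs are in the Appendix.

## II. The Downlink Transmission Scheduling Problem and Related Work

Task $i$ has an arrival time $a_i$, a deadline $d_i$ and $v_i>0$ bits. Sending it at $\tau_i$ time units per bit costs $v_i\omega_i(\tau_i)$. Its power limit is $\tau_i\ge\tau_i^{\min}$, where $\tau_i^{\min}\ge0$. An acyclic graph with $M$ arcs specifies the order: $i\to j$ means that $j$ cannot start until $i$ is complete. One task is sent at a time, and a transmission may be interrupted and resumed. The problem is

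$$\mathbf P:\qquad \min\sum_{i=1}^N v_i\omega_i(\tau_i)$$

subject to $\tau_i>0$, $\tau_i\ge\tau_i^{\min}$, and the existence of a schedule that respects the order and gives task $i$ time $v_i\tau_i$ within $[a_i,d_i]$.

For the chain $1\to\cdots\to N$, interruptions are useless, and we recover the nonpreemptive problems P1 and P2 of [5]. One chain per receiver keeps each receiver's packets in sequence while allowing overtaking between receivers. Without preemption, even feasibility for unordered tasks is strongly NP-complete [18]. We keep the assumption of [5].

**Assumption 1.** Each $\omega_i$ is nonnegative, decreasing, strictly convex and differentiable on $(0,\infty)$, and $\dot\omega_i(\tau)\to-\infty$ as $\tau\to0$.

Thus $\dot\omega_i$ has a continuous increasing inverse $\gamma_i:(-\infty,0)\to(0,\infty)$. We access the energy functions through two operations:

- Evaluate $\gamma_i(\lambda)$, for one unit of *work*.
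- Solve $NE(S,T)$, that is, find $\lambda$ with $\sum_{i\in S}v_i\gamma_i(\lambda)=T$, for $|S|$ units.

The second is the equal-derivative system of [5], except that $S$ need not be consecutive. With $|S|=1$ it evaluates $\dot\omega_i$. Real arithmetic, comparisons, and operations on $O(\log N)$-bit words, including drawing a random word, cost one unit each. The analysis of GCTDA in [5] gives $O(N^3)$ work in this measure.

The order constraints are removed by a classical device [19]. Replace $a_i$ by the latest arrival among $i$ and its ancestors, and $d_i$ by the earliest deadline among $i$ and its descendants. This takes $O(M+N)$ time. If now some $a_i\ge d_i$, then $\mathbf P$ is infeasible, so assume otherwise.

**Lemma 2.1.** Positive durations $s_i$ can be scheduled if and only if $\sum_{[a_i,d_i]\subseteq I}s_i\le|I|$ for every time interval $I$. A schedule can then be built in $O(N\log N)$ time, without interruptions if the order is total.

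## III. Main Results

### A. Decomposition of the Optimal Schedule

The sorted endpoints divide time into a line of *slots*, possibly of zero length. Task $i$ has a *window* $W_i$, a nonempty interval of slots. From now on $[p,q]$ also denotes an interval of slots. A *run* of a set of slots is a maximal interval in it.

For a set $X$ of slots, let $\ell(X)$ be its total length and let $J(X)=\{i:W_i\subseteq X\}$. For demands $s\ge0$ define

$$h_s(X)=\ell(X)-\sum_{i\in J(X)}s_i .$$

This function is submodular and additive over runs. The condition of Lemma 2.1 says that $h_s\ge0$. By submodularity, $h_s$ has a least minimizer over $Y\subseteq X\subseteq Z$, which we denote by $u(Y,Z)$.

**Lemma 3.1.** Let $X=u(Y,Z)$.

1. $X$ is nondecreasing in $Y$, $Z$ and $s$.
2. If $Y'\subseteq X$ and $Y'\subseteq Z'\subseteq Z$, then $u(Y',Z')\subseteq X$.
3. If $I$ is a run of $X$, $Y\cap I\subseteq Y'\subseteq Z'$ and $I\subseteq Z'$, then $I\subseteq u(Y',Z')$.
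4. If $s>0$ and $X$ is the unconstrained least minimizer, then $J(X)$ is the least set $S$ minimizing $\ell(\bigcup_{i\in S}W_i)-\sum_{i\in S}s_i$.

The demand of task $i$ at marginal energy $\lambda$ is

$$g_i(\lambda)=v_i\max\{\tau_i^{\min},\gamma_i(\lambda)\},\qquad g_i(-\infty)=v_i\tau_i^{\min}.$$

Let $U(\lambda)$ be the unconstrained least minimizer for $s=g(\lambda)$. It grows with $\lambda$. At $\beta_0=\max_i\dot\omega_i(2\ell(W_i)/v_i)$ it contains every window, since adding a missing window would decrease $h$. The *level* of task $i$ is $\lambda_i=\inf\{\lambda:W_i\subseteq U(\lambda)\}$.

**Lemma 3.2.** $\mathbf P$ is feasible if and only if all levels are finite. In that case its solution is $\tau_i^*=g_i(\lambda_i)/v_i$.

**Lemma 3.3.** Suppose $n$ tasks on $m$ slots are listed in order of last slot, with given demands. In $O(m+n)$ time one can find the least minimizers for all prefixes of the list, represented by the prefix at which each slot enters.

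It remains to compute the levels. A *level problem* consists of slots, tasks and a range $(\alpha,\beta]$, possibly with $\alpha=-\infty$, such that every window lies in $U(\beta)$. It asks for the levels, with the infimum taken over this range. Until Section III-D we also assume that each $g_i$ is constant or strictly increasing on $[\alpha,\beta]$.

By Lemma 3.1(4), the levels do not depend on how time is cut into slots. Sorting the endpoints, with left ends first in ties, and adding zero-length slots therefore puts a problem with $n$ tasks in *normal form*:

- The number of slots is a power of two and is $O(n)$.
- Each slot begins at most one window and ends at most one.
- The first and last slots lie in no window.

### B. Searching with Nested Comparisons

We search for all levels together by splitting the problem into *pieces*. A piece has a range $(\alpha,\beta]$, an interval $H$ of slots and a set $E\subseteq H$ of *live* slots. A task is live if its window lies in $H$ and meets $E$. The piece also has a demand curve $s(\lambda)$, equal to $g_i(\lambda)$ for live tasks and constant for the others. Initially everything is live.

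*Splitting* at $\theta\in(\alpha,\beta)$ produces the following children:

- An upper child with range $(\theta,\beta]$, interval $H$ and live slots $E\setminus U(\theta)$.
- For each run $H'$ of $U(\theta)\cap H$, a lower child with range $(\alpha,\theta]$, interval $H'$ and live slots $E\cap H'$.

Children without live slots are discarded. In each child, a task that has just ceased to be live is *frozen* at $g_i(\theta)$.

**Lemma 3.4.** In any piece, let $X(\lambda)$ be the least minimizer for $s(\lambda)$ on the whole line, where $\lambda\in(\alpha,\beta]$.

1. A child's demand vector at $\lambda$ lies between $s(\lambda)$ and $s(\theta)$.
2. $X(\lambda)$ and $U(\lambda)$ agree on $H$, contain $H\setminus E$, and omit the slots flanking $H$.
3. Each live slot or task is live in exactly one child. Live tasks have $W_i\subseteq U(\beta)$ and $\lambda_i\ge\alpha$.
4. The *reduced problem*, with slots $E$ and live tasks with windows $W_i\cap E$, has least minimizer $U(\lambda)\cap E$. Hence a split takes work linear in the number of live slots and tasks.

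For $X\subseteq X'$, the *comparison* of $X$ with $X'$ asks whether

$$\Delta(\lambda)=\sum_{i\in J(X')\setminus J(X)}s_i(\lambda)-\ell(X'\setminus X)$$

is positive, that is, whether $h(X')<h(X)$. The function $\Delta$ is continuous, and constant or strictly increasing. The comparison is *open* if $\Delta(\alpha)<0<\Delta(\beta)$. One $NE$ call on live tasks then finds its root. Otherwise it is *closed*, and its answer is constant on $(\alpha,\beta]$.

A minimizer $u(Y,Z)$ is *settled* if it is constant on $(\alpha,\beta]$. By Lemmas 3.4(1) and 3.1(1), constant answers and settled minimizers keep their values in all descendants. This is the purpose of freezing.

**Remark 3.1.** Suppose $u(Y,Z)$ always belongs to a known family of sets between $Y$ and $Z$, and all comparisons of nested members have constant answers. Then $u(Y,Z)$ is settled. Indeed, two different values would be nested, and their comparison would change its answer. The settled value is the smallest member minimizing $h$ at $\beta$.

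A *program* maintains a set of pending comparisons, each of weight at least one. When some are retired, it may issue new ones of at most half the retired weight. It ends when none is pending. Its *weight* is its initial total weight. A step that needs no comparison issues a trivial one.

Programs can run side by side, and their weights add. Programs with weight bounds $w_1,w_2$ can also run in sequence with weight at most $2w_1w_2$: multiply the weights of the first by $2w_2$.

One *round* in a piece has two steps:

1. If some pending comparisons are open, draw one of them with probability proportional to weight, and split at its root.
2. In each resulting piece, retire the closed comparisons and let that piece's copy of the program issue new ones.

**Lemma 3.5.** Under a program of weight $w$, any given slot or task is live in $O(\log 2w)$ rounds in expectation.

A program has *cost* $C$ if its state, including the frozen demands it needs, has size $O(C)$ and its part of a round takes $O(C)$ work. That part consists of evaluating all pending comparisons at $\alpha$ and $\beta$, writing the equation of one, and issuing new ones.

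### C. Settling Blocks of Slots

For an interval $V=[p,q]$, define $F_V=u(\varnothing,V)$ and

$$R_V(t)=V\cap u([q+1,t],[p,t])\quad(t\ge q),$$
$$L_V(t)=V\cap u([t,p-1],[t,q])\quad(t\le p).$$

These are the best choices inside $V$ when an adjacent interval is already included. Call $V$ settled if all of them are settled. For intervals $A<B$, let $G(A,B)$ be the set of slots between them, and put

$$Q(A,B)=u\bigl(G(A,B),\,A\cup G(A,B)\cup B\bigr).$$

**Lemma 3.6.** The following hold for every demand vector.

1. $R_V(t)$ is the union of $F_V$ and a suffix of $V$. Likewise $L_V(t)$ is the union of $F_V$ and a prefix.
2. Let $A=[p,q]<B=[p',q']$. For some $t\in[p'-1,q']$,
$$Q(A,B)=R_A(t)\cup G(A,B)\cup L_B(t'),$$
where $t'$ is the least index in $[p,q+1]$ with $[t',q]\subseteq R_A(t)$.
3. Divide $A$ and $B$ into intervals $A_1<A_2$ and $B_1<B_2$. Among the six pairs $C<D$ of these parts, take those with $G(C,D)\subseteq Q(A,B)$. The union of their sets $Q(C,D)$ is $Q(A,B)$.
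4. Divide $V$ into intervals $V_1<\dots<V_k$. Let $j(t)$ be the largest $j$ with $V_j\not\subseteq R_V(t)$, or $1$ if there is none. Then $R_V(t)=C_{j(t)}(t)$, where
$$C_j(t)=F_V\cup R_{V_j}(t)\cup V_{j+1}\cup\dots\cup V_k .$$

Part 3 says that doubling the length of the intervals leaves only a constant number of candidates. This yields an algorithm for problems with few slots.

**Lemma 3.7.** There is a constant $c$ such that a level problem with $m$ slots and $n$ tasks can be solved with expected $O((n+m^c)\log 2m)$ work and $O(m\log2m)$ calls to $NE$.

To remove the term $m^c$, take a problem in normal form and fix a sufficiently small constant $\varepsilon>0$. The whole line is a *block*, and each block of $m\ge2$ slots is divided into $2^{\lceil\varepsilon\log_2m\rceil}$ equal blocks.

For each block, presort by each endpoint the tasks having an end in it. There are at most two such tasks per slot. The logarithms of the block sizes decrease geometrically, so presorting takes $O(n\log n)$ time in total.

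**Lemma 3.8.** Given $k$ settled blocks of equal size and $m$ slots in total, a program of weight $(2m)^{O(1)}$ and cost $O(m+k^2)$ settles $Q(A,B)$ for all pairs of them.

**Lemma 3.9.** A block of $m$ slots can be settled by a program of weight $(2m)^{O(1)}$ and cost $O(m)$.

### D. The Algorithm and the Maximum Power Constraint

Call the $k$ blocks into which the whole line is divided *top blocks*. A top block *belongs* to a piece if it contains a live slot or a slot flanking $H$. A piece is *large* if some top block contained in $H$ has a live slot, and *small* otherwise.

**Algorithm LEVELS.**

- **Step 1.** Put the problem in normal form. If its number of tasks is below a suitable constant, use Lemma 3.7 and stop.
- **Step 2.** Run rounds of the following program. First settle, side by side, the top blocks belonging to the piece (Lemma 3.9). Then settle all their pairs (Lemma 3.8). When a block ceases to belong, drop its computations and count their comparisons as retired. Stop in a piece when it becomes small or its program ends.
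- **Step 3.** Apply LEVELS to the reduced problem of each small piece.
- **Step 4.** In each remaining piece, let $F$ be the union of $F_B$ over its blocks. Each $Q(A,B)$ is the union of $F_A$, $F_B$ and an interval. Delete $F$ from the reduced problem, and give level $\alpha$ to tasks whose windows disappear. Cut the remaining slots at the ends of those intervals, and merge each resulting group into one slot. A window now consists of the groups it meets. Apply Lemma 3.7.

A power limit gives $g_i$ a kink at $\dot\omega_i(\tau_i^{\min})$. We remove the kinks before calling LEVELS. While a piece has kinks of live tasks strictly inside its range, split it at their median. Then apply LEVELS to each reduced problem.

**Theorem 3.1.** Under Assumption 1, this algorithm always returns an exact optimal schedule for $\mathbf P$ or correctly reports infeasibility. It uses $O(M+N\log N)$ work and $O(N)$ calls to $NE$ in expectation.

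In the FCFS case, one scan of the values $\dot\omega_i(\tau_i^*)$ then gives all left-critical and right-critical tasks of [5].

## IV. A Matching Lower Bound

The logarithmic factor is needed even when the input is sorted and arithmetic is free.

**Theorem 4.1.** Consider a randomized algorithm that accesses the energy functions only through the two operations of Section II. Suppose that on every FCFS instance without power limits it finds the first critical task, or reports that there is none, with probability at least $2/3$. Then for every sufficiently large power of two $N$, these operations use expected work $\Omega(N\log N)$ on some instance with $N$ tasks.

The theorem does not cover stronger primitives, such as the box-constrained solver used in [6].

## V. Conclusions

The critical-task result of [5] extends to power limits and arbitrary order constraints, at an expected cost that is optimal in our access model already for the first critical task under FCFS. The constants are large, and we make no claim about practical speed. We do not know whether a deterministic algorithm attains the same bound for general task-dependent energy functions.

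## Appendix

**Proof of Lemma 2.1.** Every valid schedule respects the tightened windows, so the condition is necessary. By Horn's theorem [20], under this condition preemptive earliest-deadline-first scheduling meets all deadlines. Break ties by a topological order. If $i\to j$, then $i$ arrives no later than $j$ and has higher priority, so $j$ waits until $i$ is complete. Under a total order, no task is therefore interrupted. A heap gives the time bound. ∎

**Proof of Lemma 3.1.** (1) Let $X'$ correspond to larger data $Y',Z',s'$. Then $X\cap X'$ is feasible for the first problem and $X\cup X'$ for the second. Moreover,

$$h_s(X\cap X')-h_s(X)\le h_s(X')-h_s(X\cup X')\le h_{s'}(X')-h_{s'}(X\cup X')\le0 .$$

Since $X$ is the least minimizer, $X\subseteq X'$.

(2) We have $X=u(Y\cup Y',Z)$. Apply (1).

(3) Additivity over runs gives $I=u(Y\cap I,I)$. Apply (1).

(4) Neither of the maps $X\mapsto J(X)$ and $S\mapsto\bigcup_{i\in S}W_i$ increases the objective. So the minima agree, and $J(X)$ is a minimizer. If $S$ is any minimizer, its union of windows $X'$ minimizes $h_s$, and $J(X')=S$ because $s>0$. Thus $J(X)\subseteq S$. ∎

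**Proof of Lemma 3.2.** If $s$ is feasible, then $g(\lambda)\le s$ for all sufficiently negative $\lambda$. For these $\lambda$ we have $U(\lambda)=\varnothing$, so all levels are finite.

Conversely, let the distinct levels be $\theta_1<\dots<\theta_q$, all finite. Put $\theta_{q+1}=0$ and $s_i^*=g_i(\lambda_i)$. An unconstrained least minimizer is the union of the windows it contains. Hence $U$ has a constant value $U_k$ on $(\theta_k,\theta_{k+1})$, and equals $U_0=\varnothing$ below $\theta_1$.

By continuity, both $U_{k-1}$ and $U_k$ minimize $h$ at $\theta_k$. Comparing $U_{k-1}$ with $U_{k-1}\cup(X\cap U_k)$ gives, for every $X$,

$$\sum_{i\in J(X),\ \lambda_i=\theta_k}s_i^*\le\ell\bigl(X\cap(U_k\setminus U_{k-1})\bigr),$$

with equality for $X=U_k$. Summing over $k$ shows that $s^*$ is feasible and that $h_{s^*}(U_k)=0$ for every $k$.

Write $f_i(x)=v_i\omega_i(x/v_i)$. The value $s_i^*$ minimizes $f_i(x)-\lambda_ix$ over the permitted durations. For any feasible $s$, therefore,

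$$\sum_i\bigl(f_i(s_i)-f_i(s_i^*)\bigr)\ge\sum_i\lambda_i(s_i-s_i^*)=\sum_k(\theta_{k+1}-\theta_k)\,h_s(U_k)\ge0 .\qquad∎$$

**Proof of Lemma 3.3.** Process the tasks in order, giving each the earliest free time in its window. If a task falls short, mark it. Whenever a task is marked, mark its window. Whenever a slot is marked, mark the tasks using it.

All marked slots are full. To see this, consider a task that has just fallen short, and let $[p,q]$ be the longest interval of full slots ending at its last slot. This interval contains its window. A task using a slot of $[p,q]$ ends by $q$, because of the processing order. It starts at or after $p$, since otherwise it would first have filled slot $p-1$. So the marking stays within $[p,q]$.

Let $\sigma$ be the total shortfall so far. Every $X$ satisfies $h(X)\ge-\sigma$. Equality holds exactly when $X$ is full, is used only by tasks of $J(X)$, and contains the windows of all short tasks. The marked slots form the least such set.

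There are $O(m+n)$ positive allocations. Finding the next nonfull or unmarked slot is a union-find problem on consecutive integers, which takes linear total time on a word RAM [21]. ∎

**Proof of Lemma 3.4.** Part 1 is immediate. Part 2 holds initially, and we proceed by induction, writing $X'$ for a child's minimizer.

In the upper child, $X'(\lambda)\supseteq X(\theta)$ by Lemma 3.1(1). The newly frozen windows lie in $X(\theta)$. On supersets of $X(\theta)$, the objectives of parent and child thus differ by a constant, so $X'(\lambda)=X(\lambda)$.

In a lower child, $X'(\lambda)$ and $X(\lambda)$ lie in $X(\theta)$, and $U(\lambda)\subseteq U(\theta)$. So all three omit the slots flanking $H'$. The demands of tasks inside $H'$ are unchanged, and additivity gives $X'(\lambda)\cap H'=X(\lambda)\cap H'$. In both cases the remaining assertions of part 2 follow from those for the parent.

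A live slot or window goes to a lower child if it lies in $U(\theta)$, and to the upper child otherwise. This gives part 3.

By part 2, $U(\lambda)\cap H=u(H\setminus E,H)$. Up to a constant, this is the minimization in the reduced problem. Renumbering, bucket sorting and Lemma 3.3 complete part 4. ∎

**Proof of Lemma 3.5.** Follow the given slot or task. Divide the open comparisons into two classes, according to whether splitting at the root sends it to a lower or an upper child. Let their total weights be $x$ and $y$.

If a root $\theta$ of the first class is drawn, all comparisons with root at least $\theta$ are closed in the followed child. For the second class, the same holds for roots at most $\theta$. The expected weight so closed is at least

$$\frac{x^2+y^2}{2(x+y)}\ge\frac{x+y}4 .$$

Comparisons that were already closed remain closed. Thus at least a quarter of the pending weight retires in expectation, and at most half of the retired weight is replaced. The expected pending weight after $j$ rounds is at most $(7/8)^jw$. It is at least one while the program runs, so Markov's inequality gives the bound. ∎

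**Proof of Lemma 3.6.** (1) By Lemma 3.1(1), $F_V\subseteq R_V(t)$. By Lemma 3.1(3), each run of $R_V(t)$ that misses the last slot of $V$ lies in $F_V$. The left case is symmetric.

(2) Let $t\le q'$ be largest with $[q+1,t]\subseteq Q(A,B)$. Fix the part of $Q(A,B)$ outside $A$. The tasks affected by the choice inside $A$ are those that start in $A$ and end by $t$. The least optimal choice is therefore $R_A(t)$. Argue symmetrically for $B$.

(3) Each set in the union lies in $Q(A,B)$ by Lemma 3.1(2). Conversely, let $I$ be a run of $Q(A,B)$. If $I\subseteq A$, Lemma 3.1(3) gives $I\subseteq Q(A_1,A_2)$, and this pair has an empty gap. The case $I\subseteq B$ is the same.

Otherwise take $C=A_1$ if $I$ meets $A_1$, and $C=A_2$ if not. Take $D=B_2$ if $I$ meets $B_2$, and $D=B_1$ if not. Then

$$G(A,B)\subseteq G(C,D)\subseteq I\subseteq C\cup G(C,D)\cup D,$$

so $I\subseteq Q(C,D)$ by Lemma 3.1(3).

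(4) Lemma 3.1(2) gives $C_{j(t)}(t)\subseteq R_V(t)$. For the converse, apply Lemma 3.1(3) to the runs of $R_V(t)\cup[q+1,t]$. A run missing $[q+1,t]$ lies in $F_V$. A run meeting it cannot start before $V_{j(t)}$, so it lies in $R_{V_{j(t)}}(t)$ together with the slots after $V_{j(t)}$. ∎

**Proof of Lemma 3.7.** We first describe a *doubling program*. Suppose an interval $V$ is divided into $k\ge2$ intervals, $k$ a power of two, and $Q$ is settled for all their pairs. Group the intervals in a complete binary tree.

A pair $A<B$ of groups at the same depth waits until the six pairs of its halves are settled. By Lemma 3.6(3), $Q(A,B)$ is then one of the at most 32 unions of those six sets that include $Q(A_2,B_1)$. The pair issues all comparisons between nested candidates, at most $b=32^2$ of them. When they have retired, it is settled by Remark 3.1. The top pair settles $F_V$.

Give the top pair weight one. Give every other pair $2b$ times the total weight of the pairs that wait for it, and give each comparison the weight of its pair. This obeys the rule for issuing comparisons. Each pair waits for six others, so the total weight grows by a factor of at most $12b$ per depth. The program thus has weight $k^{O(1)}$, and it issues $O(k^2)$ comparisons.

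Now pad $m$ to a power of two, at least 2. Settle all pairs of single slots, which have four candidates each, and then run the doubling program on the whole line. When it ends in a piece, $X(\lambda)$ is constant on $(\alpha,\beta]$. By Lemma 3.4, every live task then has level $\alpha$.

There are at most $m^2$ distinct windows, and we sum demands by window. A round then takes $m^{O(1)}$ work plus constant work per live task. Charge the first term and the $NE$ call to a live slot, and apply Lemma 3.5. ∎

**Proof of Lemma 3.8.** For a block $A$, truncate to $A$ the windows starting in it, and list them by their original last slot. Lemma 3.3, applied at $\beta$, gives all $R_A(t)$ in $O(|A|)$ work. The sets $L_A(t)$ are found symmetrically.

Fix $A=[p,q]<B=[p',q']$. As $t$ increases, the candidates in Lemma 3.6(2) form a chain between

$$X^-=R_A(p'-1)\cup G(A,B)\cup L_B(q+1)$$

and

$$X^+=R_A(q')\cup G(A,B)\cup L_B(p).$$

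Refine it to a chain from $X^-$ to $X^+$ that adds one slot at a time. By Lemma 3.6(1), slots of $A$ can be added from right to left and slots of $B$ from left to right. A merge builds this chain in $O(1+|X^+\setminus X^-|)$ time.

For fixed $A$, the sets $R_A(q')\setminus R_A(p'-1)$ are disjoint as $B$ varies. The same holds with the roles reversed. Hence all chains together have length $O(m+k^2)$.

Only tasks in $J(X^+)\setminus J(X^-)$ matter for a pair, and they are of three kinds:

- The task starts in $A$ and ends in $B$. This determines the pair.
- It starts in $A$ and ends before $B$. Then the least $t$ with $W_i\cap A\subseteq R_A(t)$ lies in $B$, which again determines the pair.
- It ends in $B$ and starts after $A$. This case is symmetric.

Thus each of the $O(m)$ tasks with an end in the blocks matters for at most three pairs. Its position in a chain is determined by the leftmost slot of $(W_i\cap A)\setminus F_A$ and the rightmost slot of $(W_i\cap B)\setminus F_B$. Scans of the blocks find these slots. Prefix sums then evaluate all the chains in $O(m+k^2)$ work.

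Run a balanced knockout tournament on each chain, with ties going to the smaller set. Each match is a comparison. Give a match at depth $d$ weight $2^d$, so that the total weight is polynomial in $m$. The final winner is the least minimizer in the chain throughout the range, and hence equals $Q(A,B)$. ∎

**Proof of Lemma 3.9.** A single slot has at most two distinct problems on each side, with two candidates each. Otherwise let $V=[p,q]$ have sub-blocks $V_1,\dots,V_k$. Settle them recursively, side by side, and then run three stages.

*Stage 1.* Settle all $Q(V_i,V_j)$ by Lemma 3.8.

*Stage 2.* Settle $F_V$ by the doubling program.

*Stage 3.* The problem defining $R_V(t)$ changes only when $t$ reaches the last slot of a task starting in $V$. Including $t=q$, there are at most $m+1$ relevant values of $t$. To *examine* one, issue all comparisons among the $k$ nested sets $C_j(t)\cup[q+1,t]$. This settles $R_V(t)$ by Lemma 3.6(4) and Remark 3.1.

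First examine the smallest and largest relevant values. For each $\lambda$, the index $j(t)$ is nonincreasing in $t$. If two examined values have the same index, all values between them have that index throughout the range. They are then settled by Lemma 3.6(4).

At most $k-1$ gaps between consecutive examined values have different indices at their ends. In the next pass, examine $k$ evenly spaced relevant values in each such gap, or all of them if there are fewer. Each pass shrinks the remaining gaps by a factor of $k$. Since $k\ge m^\varepsilon$, a constant number of passes suffices, each issuing $O(k^4)$ comparisons. Treat $L_V$ symmetrically.

*Weight.* After the recursion, a constant number of programs of weight $m^{O(1)}$ run in sequence. Hence

$$\log w(m)\le\log w(m/k)+O(\log m).$$

Since $m/k\le m^{1-\varepsilon}$, we get $\log w(m)=O(\log m)$.

*Cost.* Stage 1 has cost $O(m+k^2)$. For Stage 2 or a pass of Stage 3, put $F=\bigcup_jF_{V_j}$. Cut the line at the sub-block boundaries, at the values of $t$ being examined, and at the ends of the prefixes and suffixes that describe the sets $Q(V_i,V_j)$, $R_{V_j}(t)$ and $L_{V_j}(t)$ in use. This gives $O(k^3)$ cells. Every compared set meets each cell $K$ in $\varnothing$, $K\cap F$ or $K$.

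Whether a window lies in such a set is determined by four cells: the first and last that it meets, and the first and last in which it has a slot outside $F$. Tasks with no end in $V$ cancel from all comparisons, as do lengths outside $V$. We may therefore sum the demands of $O(m)$ tasks into $k^{O(1)}$ classes, after which each comparison takes $k^{O(1)}$ work.

These exponents do not depend on $\varepsilon$, so the cost is $O(m)$ when $\varepsilon$ is small enough. At any time, the blocks in the recursion that are running a stage are disjoint. The whole program thus has cost $O(m)$. ∎

**Proof of Theorem 3.1.** Consider a call of LEVELS with $n$ tasks and $k$ top blocks of $r$ slots each. A slot flanking a child's interval is either live in the parent or flanks the parent's interval. So every block belonging to a child belongs to its parent, and Step 2 is well defined.

*Correctness.* Step 3 is justified by Lemma 3.4. In Step 4, $F\subseteq X(\lambda)$ by Lemma 3.1(1). Let $I\subseteq H$ be a run of $X(\lambda)$. It has two flanking slots, by the normal form. Each is live or flanks $H$, so they lie in blocks $A\le B$ belonging to the piece.

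If $A=B$, then $I\subseteq F_A$ by Lemma 3.1(3). Otherwise $G(A,B)\subseteq I$, and Lemma 3.1(2),(3) give $I\subseteq Q(A,B)\subseteq X(\lambda)$.

Consequently, throughout the range, $U(\lambda)\cap E$ consists of $F\cap E$ and a union of the groups formed in Step 4. On such sets, the merged problem has the objective of the reduced problem, up to a term independent of the set. Their least minimizers correspond, so Step 4 returns the correct levels.

*Work in Step 2.* Call a top block *inner* for a piece if it lies in $H$ and has a live slot. At most two other blocks belong to the piece. For each top block $B$, fix a slot $e_B$ that is the last of $B$ to enter $U$, or never enters. If $B$ is inner, then $e_B$ is live. Otherwise the split that removed $e_B$ would have removed all of $B$.

In a large piece, the program has cost $O(r)$ per inner block, because $k^2=O(r)$. This also pays for copying its state from the parent. Charge this cost to the slots $e_B$, and charge the split and the $NE$ call to the live slots and tasks.

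The program has weight $n^{O(1)}$. By Lemma 3.5, Step 2 takes expected work $O(n\log n)$. Every large piece has some $e_B$ live, so the step makes $O(k\log n)$ calls to $NE$ in expectation.

*Work in Step 4.* At most $k$ large pieces remain, since their live slots are disjoint. Each merged problem has $O(k^2)$ slots. Lemma 3.7 gives total expected work $O((n+k^{2c+1})\log n)$ and $O(k^3\log n)$ calls. For small $\varepsilon$, one call of LEVELS therefore uses expected $O(n\log n)$ work and $O(\sqrt n)$ calls to $NE$, apart from its recursive calls.

*Recursion.* In a small piece, every live slot lies in one of the at most two blocks containing a slot flanking $H$. A live window meets such a block without containing it, so it has an end there. The piece thus has at most $4r$ live tasks. For $n$ above a constant, $4r\le n^{1-\varepsilon/2}\le n/2$.

Recursive calls receive disjoint sets of tasks, and $\log n$ decreases geometrically along the recursion. Each task is therefore charged $O(\log N)$ work in total. There are at most $N/2^j$ calls of LEVELS with size in $[2^j,2^{j+1})$. So the expected number of $NE$ calls is $O(\sum_jN2^{-j/2})=O(N)$.

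*Power limits.* Lemma 3.4 uses only monotonicity of the demands, so it applies to the preliminary splits, starting from $(-\infty,\beta_0]$. Each split halves the number of kinks inside the range. These splits thus have depth $O(\log N)$ and take $O(N)$ work per depth. Finally, Lemmas 3.2 and 2.1 turn the levels into an optimal schedule or a report of infeasibility. ∎

**Proof of Theorem 4.1.** We construct a random instance with $n=2^D$ *hidden* tasks followed by $n$ *known* tasks. All have $a_i=0$ and $v_i=1$.

*The functions.* Take a complete binary tree of depth $D$. Assign each node $z$ a closed interval $I_z$ with left end $l_z$. The root has $[-2,-1]$, and the children $z0,z1$ have disjoint intervals, in that order, in the interior of $I_z$. For a large number $\Lambda$, put

$$K=10n\Lambda,\qquad\rho_0=1,\qquad\delta_d=\rho_d/K,\qquad\rho_{d+1}=\delta_d/(100n).$$

Numbers $\xi_z\in[1,K-2]$ at the internal nodes define a strictly increasing function as follows. It maps the root interval onto $[1,2]$. If it maps $I_z$, at depth $d$, onto $[y,y+\rho_d]$, then it maps $I_{za}$ onto the interval of length $\rho_{d+1}$ starting at $y+(\xi_z+a)\delta_d$. It is linear on the gaps and on the leaves. Extend it by $-2/\lambda$ below $-2$ and by $2/\sqrt{-\lambda}$ above $-1$. For any such function $\gamma$, the energy $\omega(\tau)=-\int_\tau^\infty\gamma^{-1}$ satisfies Assumption 1.

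All known tasks use the function $\gamma$ with $\xi_z=1$ everywhere. Let $\kappa_1<\dots<\kappa_n$ be the left ends of the leaves, and define

$$\psi(\lambda)=\sum_i(\gamma(\lambda)-\gamma(\kappa_i))^+,\qquad\varphi_{z,a}=\frac{\psi(l_{za})-\psi(l_z)}{\delta_d}\in[0,2n].$$

Then $\varphi_{z,1}-\varphi_{z,0}$ is within $1/100$ of the number $\nu_z$ of leaves to the left of $I_{z1}$. The integers $\nu_z$ are distinct.

Independently at each internal node, draw a fair bit $b_z$. Hidden task $j$ uses the *share* $\xi_{j,z}$. The first $n-1$ shares are independent and uniform on $[K/2,K/2+\Lambda]$. The last is determined by

$$\sum_j\xi_{j,z}=\frac{n(\rho_d-\rho_{d+1})}{2\delta_d}-nb_z-\varphi_{z,b_z},\tag{1}$$

and also lies in $[1,K-2]$. The *true path* starts at the root and follows the bits.

*The answer.* Hidden tasks have deadline $3n/2$, and known task $i$ has deadline $3n/2+\sum_{j\le i}\gamma(\kappa_j)$. Let $\Gamma$ be the sum of $\psi$ and the hidden functions. The minimum of $h$ over prefixes of the line containing the hidden windows is $3n/2-\Gamma(\lambda)$.

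By (1) and induction, $\Gamma(l_z)=3n/2-n\rho_d/2$ along the true path. So $\Gamma$ reaches $3n/2$ at a point $\lambda^*$ interior to the true leaf, say leaf $i$. The first $n+i$ tasks have level $\lambda^*$, and known task $j>i$ has level $\kappa_j$. The first critical task is therefore $n+i$, or there is none if $i=n$. In either case the answer identifies the true leaf.

*What an operation reveals.* An operation on a set $S$ can be answered by descending the tree. At each visited node, reveal the shares of the hidden tasks in $S$. These determine the child interval containing the evaluation point or solution, or else they determine the answer itself. We give the algorithm all revealed shares. Conditional on its history, the nodes remain independent, each conditioned only on its own revealed shares.

Call the instance *regular* if no proper subset of the shares at any node gives either value of its bit conditional probability above $2/3$. When one share is omitted, the distributions of the others under the two bit values differ by $O(n/\Lambda)$ in total variation. For large $\Lambda$, the instance is thus regular with probability at least $26/27$.

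Suppose an operation visits a node $z$ whose shares are not all revealed. We claim that the conditional probability that it moves to child $b_z$, with no violation of regularity observed, is at most $2/3$ unless $|S|=n+\nu_z$. This is immediate for an evaluation, whose path is fixed. It is also immediate if some share at $z$ remains unrevealed after the visit.

Otherwise the operation is an $NE$ call that includes all the unrevealed shares. By (1), it moves to child $b_z$ only if

$$x+(n-|S|)b_z+\varphi_{z,b_z}\in[0,1/50],$$

where $x$ is known before the visit. If $|S|\ne n+\nu_z$, at most one bit value satisfies this. The claim follows, and each operation has at most one exceptional node.

*Counting.* Let $r_j$ be the number of true-path nodes at which the share of task $j$ has been revealed, and let $f=\min_jr_j$. The true path is known to depth $f$, and no internal node at or below its node of depth $f$ has all shares revealed.

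Let $Z$ count the true-path nodes of depth at least $f$ that the next operation visits. By the claim,

$$\mathbb E[Z\,\mathbf 1_{\rm regular}\mid\text{history}]\le1+\sum_{i\ge1}(2/3)^{i-1}=4 .$$

The operation increases $\sum_jr_j$ by at most $|S|Z$. At termination, therefore,

$$n\,\mathbb E[f\,\mathbf 1_{\rm regular}]\le4\,\mathbb E[\text{work}].$$

The probability that the instance is regular, $f\le D-3$ and the answer is correct is at most $(2/3)^3=8/27$. Hence the instance is regular and $f\ge D-2$ with probability at least $2/3-8/27-1/27=1/3$. The expected work is at least $n(D-2)/12=\Omega(N\log N)$. ∎
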